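# A Sampling Scheme Polynomial in the Horizon for Multistage Convex Polynomial Vector Optimization with a Robust First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract** We study vector optimization problems in which a robust first-stage decision, with spectrahedral uncertain data and a compact feasible set, is followed by $T$ unconstrained adjustable decisions. The recourse costs are nonnegative polynomials of degree at most $d$, jointly convex in the decisions and an exogenous random disturbance. The law of the disturbance is arbitrary and is accessed by conditional sampling. For every positive weighting of the objectives, we construct a randomized policy whose expected cost is within a factor $1+\varepsilon$ of the fully adjustable optimum. It uses at most $(2T/\varepsilon)^{C/\varepsilon}$ samples and exactly solved static convex problems, where $C$ depends only on $d$. This count involves no dimension, Lipschitz constant or condition number. The main tool is a martingale inequality for convex polynomials. For finite Markov chains and SOS-convex data satisfying a Slater condition, the same inequality gives sum of squares conditions, of polynomial size for fixed $d$, that locate the fully adjustable robust Pareto front up to a factor depending only on $d$.

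**Keywords** Convex polynomial optimization · Multistage optimization · Robust optimization · Sum of squares conditions · Martingale inequalities

**Mathematics Subject Classification** 90C15 · 90C22 · 90C29 · 60G42

## 1 Introduction

Convex polynomials form a rich class of cost functions for which static optimization is well understood. They can be minimized approximately over polyhedra in polynomial time [19]. SOS-convex polynomials [9] also admit exact semidefinite programming (SDP) relaxations, even when their coefficients are uncertain [5, 11]. In particular, Sun, Tan and Teo [20] characterized robust weak efficiency by sum of squares conditions when both objectives and constraints have spectrahedral uncertainty.

In many applications, however, most decisions can wait until part of the uncertainty is revealed [3]. The paper [20] closes by asking for an extension to affinely adjustable two-stage problems. Exact relaxations for worst-case models of that kind are given in [6, 12]. They optimize within a prescribed family of decision rules. This leaves a more basic question: can static convex polynomial problems be used to approach the best of *all* policies, over many stages?

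We consider this question when the later decisions adapt to a random disturbance. For quadratic costs, the certainty equivalence principle [18] settles it. For general convex costs, the sample bounds for scenario trees [17] and dynamic stochastic approximation [14] are exponential in the horizon. The bounds for stochastic dual dynamic programming [13, 15] assume stagewise independence and are exponential in the state dimension. The closest result is due to Zhang and Jaillet [21]. They allow dependent disturbances and obtain additive error $O(\varepsilon T)$ with $Te^{O(1/\varepsilon^2)}$ gradient calls, with an exponent that depends on Lipschitz constants and diameters. Their model permits stagewise constraints and nonpolynomial costs, which ours does not.

We show that, for jointly convex polynomial costs and unconstrained recourse, the degree alone can replace these parameters. For fixed degree and fixed *relative* accuracy, a number of samples and static problems polynomial in $T$ suffices, whatever the law of the disturbance (Theorem 4.1). For SOS-convex data, the static problems are of the type treated in [20]. For finite Markov chains, we also show that a single problem of that type approximates the whole adjustable Pareto front within a factor depending only on the degree (Theorems 5.1 and 5.2). To our knowledge, neither guarantee was known even for quartic costs.

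Both results rest on a martingale inequality, which we prove by polynomial extrapolation (Theorem 3.1). Several other ingredients have earlier sources. Decoupling and martingale transforms come from the theory of UMD Banach spaces [10]. Our greedy step is analogous to online load balancing [1], and the outer iteration is of Frank–Wolfe type [7]. Nested simulation whose depth depends on the accuracy, rather than the horizon, appears in [4, 21].

Section 2 introduces the problem, and Section 3 proves the martingale inequality. Section 4 constructs the policies. Section 5 gives the sum of squares conditions for Markov chains.

## 2 Preliminaries

Fix $d\ge2$. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. Numbered constants also depend only on $d$, but are fixed. For a polynomial $q$, put
$$D(z,w):=q(z+w)-q(z)-\langle\nabla q(z),w\rangle .$$

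**Definition 2.1** A polynomial $q$ is *SOS-convex* if $D$ is a sum of squares. It is *centered* if it is convex, nonnegative, of degree at most $d$, and $q(0)=0$.

**Lemma 2.1** *A convex polynomial that is bounded below attains its minimum* [2]. *An SOS-convex polynomial that vanishes with its gradient at some point is a sum of squares* [9, Lemma 8]. *Hence every nonnegative SOS-convex polynomial is a sum of squares.*

**Lemma 2.2** *Let $q$ be centered. Then, for all $z,w$ and $0<\eta\le1$:*

(i) *$q(sw)\le Cs^2q(w)$ for $|s|\le1$, and $q(sw)\le C|s|^dq(w)$ for $|s|\ge1$.*

(ii) *$q(z\pm w)\le C(q(z)+q(w))$.*

(iii) *$D(z,sw)\le C_1s^2(q(z)+q(w))$ for $|s|\le1$.*

(iv) *$|\langle\nabla q(z),w\rangle|\le C\min\{\eta q(z)+\eta^{1-d}q(w),\ \eta^{-1}q(z)+\eta q(w)\}$.*

*Proof* The coefficients of a univariate polynomial of degree at most $d$ are bounded by $C$ times its maximum modulus on $[0,1]$. The polynomial $s\mapsto q(sw)$ lies between $0$ and $q(w)$ there, and has no constant or linear term. This gives (i), and (ii) follows by convexity.

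Consequently, the coefficients of $s\mapsto q(z+sw)$ are bounded by $C(q(z)+q(w))$. This gives (iii) and bounds $|\langle\nabla q(z),w\rangle|$. Replacing $w$ in the latter bound by $w/\eta$ or $\eta w$ gives (iv). □

**Remark 2.1** By (i) and (ii), $N:=\{q=0\}$ is a subspace, $q$ is invariant under translations by $N$, and $q$ grows at least quadratically on $N^\perp$. Call a random vector $Z$ *$q$-integrable* if $\mathbb Eq(Z)<\infty$. Such vectors form a linear space, and their projections onto $N^\perp$ are integrable. Our estimates involve only these projections, so conditional expectations and martingales in Sections 3 and 4 are understood modulo $N$. By (iv), $\langle\nabla q(Z),W\rangle$ is integrable whenever $Z$ and $W$ are $q$-integrable.

We now describe the problem. As in [20], the first-stage data depend affinely on parameters in the spectrahedra
$$\mathcal U_i=\Big\{u_i\ \Big|\ A_i^0+\sum_{r\ge1}u_i^rA_i^r\succeq0\Big\},\qquad \mathcal V_j=\Big\{v_j\ \Big|\ B_j^0+\sum_{l\ge1}v_j^lB_j^l\succeq0\Big\},$$
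where $i=1,\dots,p$ and $j=1,\dots,m$. These sets are assumed nonempty and compact. For all admissible parameters, the functions
$$f_i(\cdot,u_i)=f_i^0+\sum_{r\ge1}u_i^rf_i^r,\qquad g_j(\cdot,v_j)=g_j^0+\sum_{l\ge1}v_j^lg_j^l$$
are convex polynomials of degree at most $d$, and $f_i(\cdot,u_i)\ge0$. Put $F_i(x_0):=\max_{u_i\in\mathcal U_i}f_i(x_0,u_i)$. We assume that the robust feasible set
$$\mathcal F:=\{x_0\mid g_j(x_0,v_j)\le0\ \ \forall v_j\in\mathcal V_j,\ j=1,\dots,m\}$$
is nonempty and compact. The *Slater condition* means that some $x_0$ satisfies all these inequalities strictly.

Let $T\ge1$, and let $\omega=(\omega_0,\dots,\omega_T)$ be a process of observations in standard Borel spaces. Its law does not depend on the decisions. Write $\omega_{[t]}=(\omega_0,\dots,\omega_t)$ and $\mathcal G_t=\sigma(\omega_{[t]})$. The disturbance $\xi\in\mathbb R^k$ is a known measurable function of $\omega$.

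**Definition 2.2** A *policy* is a random vector $x=(x_0,\dots,x_T)\in\mathbb R^n$ such that $x_0\in\mathcal F$ and each block $x_t$ is $\mathcal G_t$-measurable.

An *extension* of $\omega$ adjoins to each $\omega_t$ an auxiliary random draw. The law of this draw depends only on what has been observed and drawn so far, and the draw does not affect later observations. A *randomized policy* is a policy for an extension.

Let $q_1,\dots,q_p$ be nonnegative convex polynomials of degree at most $d$ on $\mathbb R^n\times\mathbb R^k$. We consider
$$\text{(MP)}\qquad\min_x\ \big(J_1(x),\dots,J_p(x)\big),\qquad J_i(x):=\mathbb E\big[F_i(x_0)+q_i(x,\xi)\big].$$

**Definition 2.3** A possibly randomized policy $\hat x$ is *$\varepsilon$-weakly efficient* if no policy $x$ satisfies $(1+\varepsilon)J_i(x)<J_i(\hat x)$ for all $i$.

**Definition 2.4** A *simulator call* takes a history $\omega_{[t]}$ and returns a fresh continuation to a full path, drawn from its conditional law.

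**Remark 2.2** When all $q_i$ vanish and $\omega_0$ is deterministic, (MP) is the robust counterpart studied in [20]. Problem (MP) also covers linear systems with additive disturbances and nonnegative convex polynomial costs of the states and controls, since eliminating the states preserves convexity and degree. No stability assumption is needed.

## 3 A Martingale Inequality for Convex Polynomials

In this section, $q$ is centered and all martingales are $q$-integrable. For martingales $X,Y$ in a common filtration $(\mathcal G_t)$, write $\Delta Y_t=Y_t-Y_{t-1}$ and
$$\Pi(X,Y):=\sum_{t=1}^T\mathbb E\,D(X_{t-1},\Delta Y_t).$$
Thus $\Pi(X,Y)$ prices the steps of $Y$ at the positions of $X$. The linear terms have mean zero, so
$$\Pi(X,X)=\mathbb Eq(X_T)-\mathbb Eq(X_0).\tag{1}$$

We first bound $\Pi$ under an orthogonality assumption. The filtration in the following lemma is arbitrary.

**Lemma 3.1** *Suppose that $Y_0=0$ and $\mathbb E[\Delta X_t\mid\mathcal G_{t-1},\Delta Y_t]=0$ for all $t$. Then, for $0<\theta\le1$,*
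$$\Pi(X,Y)\le\theta\,\mathbb Eq(X_T)+C\theta^{1-d}\,\mathbb Eq(Y_T).\tag{2}$$

*Proof* The function $P(s):=\Pi(X+sY,Y)$ is a nonnegative polynomial of degree at most $d$. Let $s\ge1$ and $A=X+sY$. We use (1), then the conditional Jensen inequality, and then the convexity of $D(z,\cdot)$ with $D(z,0)=0$:
$$\mathbb Eq(A_T)\ge\sum_t\mathbb ED(A_{t-1},\Delta X_t+s\Delta Y_t)\ge\sum_t\mathbb ED(A_{t-1},s\Delta Y_t)\ge sP(s).$$
For $\Lambda\ge1$, Lemma 2.2 therefore gives
$$0\le P(s)\le C\Lambda^{-1}\big(\mathbb Eq(X_T)+\Lambda^d\,\mathbb Eq(Y_T)\big),\qquad s\in[\Lambda,2\Lambda].$$
Since $\deg P\le d$, we have $P(0)\le C\max_{[\Lambda,2\Lambda]}|P|$. By scaling, this constant does not depend on $\Lambda$. Taking $\Lambda$ to be a large constant multiple of $1/\theta$ proves (2). □

Taking $X=0$, we see that every martingale with $Y_0=0$ satisfies
$$\sum_t\mathbb Eq(\Delta Y_t)\le C\,\mathbb Eq(Y_T).\tag{3}$$

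Now let the filtration be generated by a process $\omega$. At each stage $t\ge1$, draw $\omega_t'$ from the law of $\omega_t$ given $\omega_{[t-1]}$, conditionally independently of $\omega_t$. If $\Delta Y_t=y_t(\omega_{[t-1]},\omega_t)$, define the *decoupled martingale* $Y'$ by $Y_0'=0$ and $\Delta Y'_t=y_t(\omega_{[t-1]},\omega'_t)$.

**Theorem 3.1** *Let $X,Y$ be any $q$-integrable martingales of $\omega$ with $Y_0=0$. Then:*

(i) *$\mathbb Eq(Y_T')\le C\,\mathbb Eq(Y_T)$.*

(ii) *Inequality (2) holds for all $0<\theta\le1$.*

(iii) *$\mathbb Eq\big(\sum_ta_t\Delta Y_t\big)\le C\,\mathbb Eq(Y_T)$ for all constants $a_t\in[-1,1]$.*

*Proof* Work in the filtration generated by the pairs $(\omega_t,\omega_t')$, in which $X,Y,Y'$ are martingales. Given the past, $\Delta Y_t'$ has the law of $\Delta Y_t$ and is independent of $(\Delta X_t,\Delta Y_t)$. In particular, $Y'$ is $q$-integrable, and Lemma 3.1 applies to the pairs $(Y',Y)$ and $(X,Y')$. Hence
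$$\mathbb Eq(Y_T')=\Pi(Y',Y')=\Pi(Y',Y)\le\tfrac12\mathbb Eq(Y_T')+C\,\mathbb Eq(Y_T),$$
which proves (i). Since $\Pi(X,Y)=\Pi(X,Y')$, Lemma 3.1 and (i) give (ii).

For (iii), let $X_t=\sum_{s\le t}a_s\Delta Y_s$. Lemma 2.2(i), applied to the centered polynomial $D(z,\cdot)$, gives
$$\mathbb Eq(X_T)=\Pi(X,X)\le C\,\Pi(X,Y).$$
Apply (ii) with a small constant $\theta$ and absorb the first term. □

**Remark 3.1** If $q$ is a positive definite convex form of degree $d$, then (iii) says that the norm $q^{1/d}$ has the UMD property, with a constant depending only on $d$. For norms, the relation between this property and decoupling is due to Hitczenko and McConnell; see [10]. The greedy constructions below rely on the mixed estimate (ii).

## 4 Approximately Efficient Policies

Fix weights $\alpha_1,\dots,\alpha_p>0$. Put $q:=\sum_i\alpha_iq_i$ and $J:=\sum_i\alpha_iJ_i$. For $z=(x,\xi)$, let $\varphi(z):=\sum_i\alpha_iF_i(x_0)$ if $x_0\in\mathcal F$, and $\varphi(z):=+\infty$ otherwise. Then
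$$J(x)=\mathbb E[\varphi(Z)+q(Z)],\qquad Z=(x,\xi).$$

We translate a minimizer of $q$ to the origin and subtract $\min q\ge0$. A multiplicative guarantee for the new cost implies the same guarantee for the old one. We may therefore assume that $q$ is centered.

Let $\Xi:=(0,\xi)$, and define
$$L_t:=\{(x,0)\mid x_0=\dots=x_{t-1}=0\},\qquad S(z,w):=\tfrac12\big(D(z,w)+D(z,-w)\big).$$
The subspace $L_t$ consists of the changes still possible at stage $t$. The polynomial $S(z,\cdot)$ is even and convex, and Lemma 2.2(ii) gives
$$q(w)\le C\big(S(z,w)+q(z)\big).\tag{4}$$

A *static problem* is the minimization of $\psi$ or $\varphi+\psi$ over an affine subspace of $\mathbb R^{n+k}$. Here $\psi$ is an affine function plus a nonnegative combination of at most two compositions of $q$ with affine maps.

All static problems below have minimizers. Indeed, $\mathcal F$ is compact, and their polynomials $\psi$ are invariant under $N$ and coercive on $N^\perp$. We write $\operatorname{argmin}$ for the minimizer of least norm. It is a Borel function of the data, since it is the limit of the minimizers obtained by adding a vanishing multiple of the squared norm.

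**Sampling.** Fix an integer $M\ge T^2$. At stage $t$, we form the following batches.

(a) The *true batch* consists of $\omega_t$ and $M$ continuations of $\omega_{[t]}$.

(b) For $t\ge1$, the *ghost batch* consists of a fresh draw $\omega_t'$ given $\omega_{[t-1]}$, and $M$ continuations of $(\omega_{[t-1]},\omega_t')$.

This defines an extension, with filtration $(\mathcal H_t)$. It takes at most $2M+1$ simulator calls per stage, and every sampled path has the law of $\omega$.

For a function $H$ of the full path, let $\hat H_t$ and $\hat H'_t$ be its averages over the two batches. Put
$$H_t:=\mathbb E[H\mid\mathcal G_t],\qquad \delta_0H:=\hat H_0,\qquad \delta_tH:=\hat H_t-\hat H_t'\quad(t\ge1).$$
All paths sampled at stage $t$ share the history $\omega_{[t-1]}$. Therefore, if $x$ is a policy and $Z=(x,\xi)$, then
$$\delta_tZ\in\delta_t\Xi+L_t\quad(t\ge0),\qquad\text{and the first block of }\delta_0Z\text{ is }x_0.\tag{5}$$

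For $t\ge1$, the two batches are independent and identically distributed given $\mathcal H_{t-1}$. Call an $\mathcal H_t$-measurable vector *odd* if exchanging the batches changes its sign. An odd vector is conditionally symmetric, and hence is a martingale difference when it is $q$-integrable. The vector $\delta_tH$ is odd.

**Lemma 4.1** *If $\zeta_1,\dots,\zeta_M$ are martingale differences with $\mathbb Eq(\zeta_l)\le b$ for all $l$, then $\mathbb Eq(M^{-1/2}\sum_l\zeta_l)\le Cb$.*

*Proof* Let $a_l=\mathbb Eq(M^{-1/2}(\zeta_1+\dots+\zeta_l))$. By (1) and Lemma 2.2(iii), $a_l+b\le(1+C_1/M)(a_{l-1}+b)$. Thus $a_M\le e^{C_1}b$. □

**Lemma 4.2** *Let $H=H(\omega)$ be $q$-integrable.*

(i) *We have $\mathbb Eq(\sum_{t=1}^T\delta_tH)\le C\,\mathbb Eq(H)$. Moreover, every $q$-integrable $(\mathcal H_t)$-martingale $W$ satisfies*
$$\sum_{t=1}^T\mathbb ES(W_{t-1},\delta_tH)\le\tfrac14\mathbb Eq(W_T)+C\,\mathbb Eq(H).$$

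(ii) *Let $h=\nabla q(H)$. Every $q$-integrable, $\mathcal H_t$-measurable vector $w$ satisfies*
$$|\mathbb E\langle\hat h_t-h,w\rangle|\le CM^{-1/d}\big(\mathbb Eq(H)+\mathbb Eq(w)\big).$$

*Proof* (i) The vectors $\hat H_t-H_{t-1}$ are the differences of a martingale $Y$ of the process of true batches, with $Y_0=0$. The ghost batches decouple it, so $\sum_{t\ge1}\delta_tH=Y_T-Y_T'$. Also,
$$Y_T=H-H_0+\sum_{t=1}^T(\hat H_t-H_t).$$
Since $T\le\sqrt M$, convexity and Lemma 4.1 give
$$\mathbb Eq\Big(\sum_{t=1}^T(\hat H_t-H_t)\Big)\le\frac1T\sum_{t=1}^T\mathbb Eq\big(\sqrt M(\hat H_t-H_t)\big)\le C\,\mathbb Eq(H).$$
Thus $\mathbb Eq(Y_T)\le C\,\mathbb Eq(H)$, and Theorem 3.1(i) gives the first assertion. By conditional symmetry, the sum in the second assertion equals $\Pi(W,Y-Y')$. Theorem 3.1(ii), applied to the extended process, gives the required bound.

(ii) Let $\mathcal A_0$ be generated by everything known at stage $t$ except the $M$ continuations in the current true batch. Reveal these one at a time to obtain $\mathcal A_1,\dots,\mathcal A_M=\mathcal H_t$. Let $h^l$ be the value of $h$ on the $l$th continuation, and put
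$$w^l=\mathbb E[w\mid\mathcal A_l]-\mathbb E[w\mid\mathcal A_{l-1}].$$
Since $\mathbb E[h^l\mid\mathcal A_{l-1}]=h_t=\mathbb E[h\mid\mathcal H_t]$, we have $\mathbb E\langle h^l-h,w\rangle=\mathbb E\langle h^l,w^l\rangle$. Lemma 2.2(iv) now gives
$$|\mathbb E\langle\hat h_t-h,w\rangle|\le C\eta\,\mathbb Eq(H)+\frac{C\eta^{1-d}}M\sum_l\mathbb Eq(w^l).$$
The last sum is at most $C\,\mathbb Eq(w)$ by (3). Take $\eta=M^{-1/d}$. □

We first construct a policy that is optimal up to a constant factor. In the next two proofs, $x^*$ is a comparison policy with $J(x^*)<\infty$, and $Z^*=(x^*,\xi)$. The constructions themselves do not use $x^*$.

**Proposition 4.1** *There is a randomized policy $x$ such that $J(x)\le C_0J(x^*)$ for every policy $x^*$. It uses at most $CT^5$ simulator calls and static problems along each path.*

*Proof* Take $M=T^2$, and draw $M$ independent ghost batches at every stage $t\ge1$. Write $\hat H_t^j$ for the average over the $j$th ghost batch, and put $\delta_t^jH=\hat H_t-\hat H_t^j$. Start with $W_0^j=0$ and
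$$z_0=\operatorname{argmin}\{\varphi(z)+q(z)\mid z\in\hat\Xi_0+L_0\}.$$
At stage $t\ge1$, compute
$$\begin{aligned}
w_t^j&=\operatorname{argmin}\{S(W_{t-1}^j,w)\mid w\in\delta_t^j\Xi+L_t\},\qquad W_t^j=W_{t-1}^j+w_t^j,\\
e_t&=\operatorname{argmin}\Big\{q(Te)\ \Big|\ e\in\tfrac1M\textstyle\sum_j\hat\Xi_t^j-\hat\Xi_{t-1}+L_t\Big\},\\
z_t&=z_{t-1}+\tfrac1M\textstyle\sum_jw_t^j+e_t.
\end{aligned}$$
Then $z_t-z_{t-1}\in\hat\Xi_t-\hat\Xi_{t-1}+L_t$, so earlier decisions are never changed. Since $\hat\Xi_T=\Xi$, we have $z_T=(x,\xi)$ for a randomized policy $x$. We bound the three terms in
$$z_T=z_0+\tfrac1M\sum_jW_T^j+\sum_te_t.$$

By (5), $\hat Z_0^*$ is feasible at stage $0$. Jensen's inequality gives $\mathbb E[\varphi(z_0)+q(z_0)]\le J(x^*)$.

Next, fix $j$ and consider only the true batches and the $j$th ghost batches. The vector $w_t^j$ is odd, because $S(z,\cdot)$ is even and the minimizer of least norm is unique. By (5),
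$$S(W^j_{t-1},w^j_t)\le S(W^j_{t-1},\delta_t^jZ^*).$$
With (4), this shows inductively that $W^j$ is a $q$-integrable martingale. By (1) and Lemma 4.2(i),
$$\mathbb Eq(W_T^j)=\sum_t\mathbb ES(W_{t-1}^j,w_t^j)\le\tfrac14\mathbb Eq(W_T^j)+CJ(x^*).$$
Hence $\mathbb Eq(W^j_T)\le CJ(x^*)$. By convexity, the average of the $W_T^j$ satisfies the same bound.

Finally, the vector
$$r_t=\tfrac1M\sum_j\big(\hat Z_t^{*j}-Z^*_{t-1}\big)-\big(\hat Z^*_{t-1}-Z^*_{t-1}\big)$$
is feasible in the definition of $e_t$: the conditional means cancel, and all the sampled paths share $\omega_{[t-1]}$. Lemma 4.1 gives $\mathbb Eq(Tr_t)\le CJ(x^*)$. Therefore
$$\mathbb Eq\Big(\sum_te_t\Big)\le\frac1T\sum_t\mathbb Eq(Te_t)\le CJ(x^*).$$

Since $\varphi(z_T)=\varphi(z_0)\ge0$, Lemma 2.2(ii) proves the cost bound. Each stage uses at most $CM^2$ calls and static problems. □

The next step improves a given policy. It minimizes a regularized linearization of the cost greedily, one stage at a time. Theorem 3.1 ensures that this greediness affects only the second-order term.

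**Proposition 4.2** *Let $x$ be a policy with $J(x)<\infty$, let $0<s\le1$, and let $M=\lceil(C_2(T+1)/s)^d\rceil$. Using the batches* (a) *and* (b), *the values of $x$ on them, and one static problem per stage, one can construct a randomized policy $x^+$ such that, for every policy $x^*$,*
$$J(x^+)\le(1-s)J(x)+sJ(x^*)+C_3s^2\big(J(x)+J(x^*)\big).\tag{6}$$

*Proof* Put $Z=(x,\xi)$, $h=\nabla q(Z)$ and $\mu=4C_1s$. Let $\gamma_0=\hat h_0$ and $\gamma_t=\frac12\delta_th$ for $t\ge1$. Compute
$$\begin{aligned}
w_0&=\operatorname{argmin}\{\varphi(Z+w)-\varphi(Z)+\langle\gamma_0,w\rangle+\mu q(w)\mid w\in L_0\},\\
w_t&=\operatorname{argmin}\{\langle\gamma_t,w\rangle+\mu S(W_{t-1},w)\mid w\in L_t\}\qquad(t\ge1),
\end{aligned}$$
where $W_t=w_0+\dots+w_t$. The first problem is known at stage $0$, because $\varphi$ involves only the first block. Since $w_t\in L_t$ and $\mathcal F$ is convex, the formula $(x^+,\xi):=Z+sW_T$ defines a randomized policy.

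Each minimum above is nonpositive, since $w=0$ is feasible. Combining this with (4) and the second bound in Lemma 2.2(iv), for small $\eta$, shows inductively that every $w_t$ is $q$-integrable. For $t\ge1$, $w_t$ is odd. Hence $W$ is a martingale.

Let $\Gamma$ be the expected sum of the $T+1$ minima, and put
$$b=J(x)+J(x^*),\qquad R=\mathbb Eq(W_T),\qquad \ell(V)=\mathbb E\big[\varphi(Z+V)-\varphi(Z)+\langle h,V\rangle\big].$$

We first control the sampling error. Let $y_0,\dots,y_T$ be $q$-integrable and $(\mathcal H_t)$-adapted, with $y_t$ odd for $t\ge1$, and let $Y=\sum_ty_t$. Exchanging the batches shows that $\mathbb E\langle\gamma_t,y_t\rangle=\mathbb E\langle\hat h_t,y_t\rangle$. Also, $\sum_t\mathbb Eq(y_t)\le C\,\mathbb Eq(Y)$ by (3) and Jensen's inequality. For $C_2\ge1$ sufficiently large, Lemma 4.2(ii) therefore gives
$$\Big|\sum_{t=0}^T\mathbb E\langle\gamma_t,y_t\rangle-\mathbb E\langle h,Y\rangle\Big|\le\frac\mu2\big(b+\mathbb Eq(Y)\big).\tag{7}$$

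By (1), $\mathbb Eq(w_0)+\sum_{t\ge1}\mathbb ES(W_{t-1},w_t)=R$. Taking $y_t=w_t$ in (7), we obtain
$$\Gamma\ge\ell(W_T)+\tfrac\mu2R-\tfrac\mu2b.\tag{8}$$

For an upper bound, put $U=Z^*-Z$ and take $y_t=\delta_tU$. By (5), $y_t\in L_t$ and $\varphi(Z+y_0)=\varphi(Z^*)$. Moreover,
$$\mathbb E[Y\mid\omega]=U_0+\sum_{t\ge1}(U_t-U_{t-1})=U,$$
so $\mathbb E\langle h,Y\rangle=\mathbb E\langle h,U\rangle$. We have $\mathbb Eq(y_0)\le\mathbb Eq(U)\le Cb$, and Lemma 4.2(i) gives $\mathbb Eq(Y)\le Cb$. Substituting $y_t$ into the problem at stage $t$, and using (7) and Lemma 4.2(i), we find
$$\Gamma\le\ell(U)+\tfrac\mu4R+C\mu b.\tag{9}$$
Convexity of $q$ gives $\ell(U)\le J(x^*)-J(x)$. Thus (8) and (9) imply
$$\ell(W_T)+\tfrac\mu4R\le J(x^*)-J(x)+C\mu b.\tag{10}$$

Finally, convexity of $\varphi$ and Lemma 2.2(iii) give
$$J(x^+)\le J(x)+s\ell(W_T)+C_1s^2(b+R).$$
Since $C_1s^2=s\mu/4$, inequality (10) yields (6). □

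We can now prove the main result.

**Theorem 4.1** *Consider* (MP) *under the assumptions of Section 2. Let $\alpha_1,\dots,\alpha_p>0$ and $0<\varepsilon\le1$. There is a randomized policy $\hat x^\alpha$ such that*
$$\sum_i\alpha_iJ_i(\hat x^\alpha)\le(1+\varepsilon)\inf_x\sum_i\alpha_iJ_i(x).$$
*It accesses the law of $\omega$ only through the simulator. Along each path, it uses at most*
$$(2T/\varepsilon)^{C/\varepsilon}$$
*simulator calls and exactly solved static problems, where $C$ depends only on $d$.*

*Proof* Let $x^{(0)}$ be given by Proposition 4.1. Each $x^{(\nu)}$ is an ordinary policy for an extension of $\omega$. Apply Proposition 4.2 to that extension, with
$$s=s_\nu:=\frac4{\nu+\nu_0},\qquad\nu_0:=\max\{4,8C_3\},$$
to obtain $x^{(\nu+1)}$.

Fix a policy $x^*$ of finite cost $J^*$. It is a policy for every extension, with the same cost. By (6), the gaps $a_\nu=J(x^{(\nu)})-J^*$ satisfy
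$$a_{\nu+1}\le(1-s_\nu+C_3s_\nu^2)a_\nu+2C_3s_\nu^2J^*,$$
and the coefficient of $a_\nu$ lies in $[0,1-s_\nu/2]$.

Let $C_4=\max\{\nu_0C_0,32C_3\}$. We claim that $a_\nu\le C_4J^*/(\nu+\nu_0)$. This holds for $\nu=0$. With $\rho=\nu+\nu_0$, the induction step follows from
$$\Big(1-\frac2\rho\Big)\frac{C_4}\rho+\frac{32C_3}{\rho^2}\le\frac{C_4(\rho-1)}{\rho^2}\le\frac{C_4}{\rho+1}.$$
Thus $\lceil C_4/\varepsilon\rceil$ rounds give the required accuracy.

Let $N_\nu$ bound the number of original simulator calls and static problems needed to run $x^{(\nu)}$ along one path. To simulate its extension from a given history, draw a continuation of $\omega$ and run $x^{(\nu)}$ over the remaining stages, keeping the recorded past draws. This costs at most $1+N_\nu$ and also evaluates $x^{(\nu)}$ on that path. Hence we may take
$$N_{\nu+1}=N_\nu+(T+1)\big((2M+1)(1+N_\nu)+1\big).$$
In every round $M\le(CT/\varepsilon)^d$, and $N_0\le CT^5$. Iterating $\lceil C_4/\varepsilon\rceil$ times, and adding the static problem that centers $q$, gives the stated bound. □

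The policies obtained for different weights approximate the whole Pareto front.

**Corollary 4.1** *Each $\hat x^\alpha$ is $\varepsilon$-weakly efficient. Moreover, let $x$ be a policy with $0<J_i(x)<\infty$ for all $i$. Then some random choice $\hat x$ among finitely many policies $\hat x^\alpha$ satisfies $J_i(\hat x)\le(1+2\varepsilon)J_i(x)$ for all $i$.*

*Proof* The first assertion is immediate. Write $\mathbf J=(J_1,\dots,J_p)$. If the second fails, then $(1+2\varepsilon)\mathbf J(x)$ lies outside the convex set $\operatorname{co}\{\mathbf J(\hat x^\alpha)\mid\alpha>0\}+\mathbb R_+^p$. Separation gives a nonzero $\beta\ge0$ such that
$$(1+2\varepsilon)\beta^\top\mathbf J(x)\le\beta^\top\mathbf J(\hat x^\alpha)\qquad\text{for all }\alpha>0.$$
For $\alpha>\beta$, the right side is at most $(1+\varepsilon)\alpha^\top\mathbf J(x)$. Letting $\alpha\to\beta$ gives a contradiction. □

**Remark 4.1** Suppose that all $f_i(\cdot,u_i)$, $g_j(\cdot,v_j)$ and $q_i$ are SOS-convex and that the Slater condition holds. Then every static problem above is a single-objective instance of the problem in [20]. By [20, Theorems 3.1 and 4.2], it has an exact SDP relaxation, whose size is polynomial for fixed $d$. Theorem 4.1 counts exact solutions of these problems; we do not analyze rounding errors.

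The following example shows that three restrictions in the model cannot simply be dropped.

**Example 4.1** Let $T=p=1$ and $F_1=0$. The only decision is $x_0\in[-1,1]$, and it is taken before $\xi$ is observed.

(i) *The degree must be bounded.* Let $q=(x_0-\xi)^d$ with $d$ even. For an unknown sign $\sigma$, let $\xi=\sigma$ with probability $2^{-d}$, and $\xi=0$ otherwise. The decision $\sigma/3$ costs at most $2\cdot3^{-d}$. A method using at most $2^{d-1}$ samples sees only zeros with probability at least $1/2$. Since $(x_0-1)^d+(x_0+1)^d\ge2$, its expected cost is at least $2^{-d-1}$ for one of the signs. It therefore loses a factor of at least $(3/2)^d/4$.

(ii) *Convexity in the decision alone is insufficient.* Let $q=(1-x_0\xi)^2$. If $\xi=1$ surely, any multiplicative guarantee forces $x_0=1$. Now let $\xi=1+1/\eta$ with probability $\eta$, and $\xi=1$ otherwise. Then $x_0=1$ costs $1/\eta$, while $x_0=0$ costs $1$. A bounded number of samples cannot distinguish the two laws as $\eta\to0$.

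(iii) *Sampling cannot handle uncertain recourse costs to arbitrary accuracy.* Consider the cost
$$\max_{u\in[0,1]}\mathbb E\big[u((x_0-1)^2+\xi_1^2)+(1-u)((x_0+1)^2+\xi_2^2)\big].$$
Let one component of $\xi$ vanish, and let the other have second moment $4$ but be nonzero only with probability $\eta$. The optimal value is $4$ in both cases. Any fixed decision costs at least $5$ on average over the two cases. Letting $\eta\to0$, we see that no bounded number of samples guarantees a factor below $5/4$.

## 5 Sum of Squares Conditions for Markov Disturbances

For an explicitly given Markov chain, uncertain recourse costs can be included, and one SDP gives a constant-factor guarantee.

In this section, $\omega$ is a possibly inhomogeneous Markov chain with at most $K$ states per stage and a deterministic initial state. We take $\xi=(\xi_1,\dots,\xi_T)$, where $\xi_t$ is a function of $\omega_t$. The objectives are now
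$$J_i(x):=\max_{u_i\in\mathcal U_i}\mathbb E\,q_i(x,\xi,u_i),\qquad q_i(\cdot,u_i)=q_i^0+\sum_{r\ge1}u_i^rq_i^r.$$
All polynomials have degree at most $d$, and $q_i(\cdot,u_i)$ is nonnegative and convex for every $u_i\in\mathcal U_i$. The first-stage costs are absorbed into $q_i$.

An *affine rule* is a policy of the form
$$x_t^a=a_t+\sum_{s=1}^ta_{t,s}(\omega_{s-1},\omega_s).$$
It is affine in the indicators of the observed transitions, and its coefficient vector $a$ has at most $n(1+TK^2)$ entries. These are the decision rules of depth two in [8].

**Theorem 5.1** *For every policy $x$, there is an affine rule $\bar x$ with $\bar x_0=x_0$ such that*
$$\mathbb Eq(\bar x,\xi)\le C_5\,\mathbb Eq(x,\xi)$$
*for every nonnegative convex polynomial $q$ of degree at most $d$. In particular, $J_i(\bar x)\le C_5J_i(x)$ for all $i$.*

*Proof* Let $Z=(x,\xi)$ and $Z_t=\mathbb E[Z\mid\mathcal G_t]$. Define
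$$y_t=\mathbb E[\Delta Z_t\mid\omega_{t-1},\omega_t],\qquad\bar Z=\mathbb EZ+\sum_{t=1}^Ty_t.$$
By the Markov property, the $y_t$ are martingale differences, and the disturbance component of $\Delta Z_t$ already depends only on $(\omega_{t-1},\omega_t)$. The block $x_s$ of $\Delta Z_t$ vanishes for $t>s$. Hence $\bar Z=(\bar x,\xi)$ for an affine rule with $\bar x_0=x_0$.

This construction commutes with translations, so we may assume that $q$ is centered. Let $\sigma_t$ be independent uniform signs, independent of $\omega$, and put $V=\sum_t\sigma_t\Delta Z_t$. We follow Bourgain's proof of Stein's inequality; see [10]. Set
$$\mathcal A_t^-=\sigma(\omega_{t-1},\dots,\omega_T;\ \sigma_{t+1},\dots,\sigma_T),\qquad\mathcal A_t^+=\mathcal A_t^-\vee\sigma(\sigma_t).$$
Then $\mathcal A_T^-\subseteq\mathcal A_T^+\subseteq\mathcal A_{T-1}^-\subseteq\dots\subseteq\mathcal A_1^+$ is a filtration of a finite probability space. The martingale of $V$ along it starts at $0$ and ends at $V$. The Markov property gives
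$$\mathbb E[V\mid\mathcal A_t^+]-\mathbb E[V\mid\mathcal A_t^-]=\sigma_ty_t.$$
Thus $\sum_t\sigma_ty_t$ is a transform of this martingale with coefficients $0$ and $1$. Applying Theorem 3.1(iii) three times, the first and last with the signs fixed, we obtain
$$\mathbb Eq\Big(\sum_ty_t\Big)\le C\,\mathbb Eq\Big(\sum_t\sigma_ty_t\Big)\le C\,\mathbb Eq(V)\le C\,\mathbb Eq(Z-\mathbb EZ).$$
Jensen's inequality and Lemma 2.2(ii) complete the proof. □

Put $Q_i^r(a):=\mathbb Eq_i^r(x^a,\xi)$. Its coefficients involve only expectations of products of at most $d$ functions of single transitions. For fixed $d$, they can be computed in polynomially many arithmetic operations by multiplying transition matrices.

For a target $\beta\in\mathbb R^p$, consider the following conditions of the type used in [20]:
$$\begin{gathered}
\sum_i\sum_{r\ge0}\alpha_i^rQ_i^r(a)+\sum_j\sum_{l\ge0}\lambda_j^lg_j^l(a_0)-\sum_i\alpha_i^0\beta_i\ \text{ is a sum of squares in }a,\\
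\sum_{r\ge0}\alpha_i^rA_i^r\succeq0,\quad\sum_{l\ge0}\lambda_j^lB_j^l\succeq0,\quad\alpha_i^0,\lambda_j^0\ge0\ \ \text{for all }i,j,\qquad\sum_i\alpha_i^0=1.
\end{gathered}\tag{11}$$
For given $\beta$, this is an SDP feasibility problem in $(\alpha,\lambda)$, of polynomial size for fixed $d$.

**Theorem 5.2** *In the setting of this section, assume that all $q_i(\cdot,u_i)$ and $g_j(\cdot,v_j)$ are SOS-convex and that the Slater condition holds.*

(i) *If no policy satisfies $J_i(x)<\beta_i$ for all $i$, then (11) is feasible.*

(ii) *If (11) is feasible, then no policy satisfies $J_i(x)<\beta_i/C_5$ for all $i$.*

*Proof* (i) Separation gives weights $\alpha_i^0\ge0$, summing to $1$, such that $\sum_i\alpha_i^0(J_i(x^a)-\beta_i)\ge0$ whenever $a_0\in\mathcal F$. The Slater condition gives Lagrange multipliers $\lambda_j^0\ge0$ for the constraints $\max_{v_j}g_j(a_0,v_j)\le0$. Since the uncertainty sets are compact and convex, the minimax theorem [16, Corollary 37.3.2] yields $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$ with
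$$\sum_i\alpha_i^0\big(\mathbb Eq_i(x^a,\xi,u_i)-\beta_i\big)+\sum_j\lambda_j^0g_j(a_0,v_j)\ge0\qquad\text{for all }a.$$
This polynomial is SOS-convex, so it is a sum of squares by Lemma 2.1. Take $\alpha_i^r=\alpha_i^0u_i^r$ and $\lambda_j^l=\lambda_j^0v_j^l$.

(ii) The uncertainty sets are nonempty and have no nonzero recession directions. The matrix inequalities therefore imply $\alpha_i^r=\alpha_i^0u_i^r$ and $\lambda_j^l=\lambda_j^0v_j^l$ for some admissible $u_i,v_j$, even when a leading multiplier is zero. Hence every affine rule satisfies $\sum_i\alpha_i^0J_i(x^a)\ge\sum_i\alpha_i^0\beta_i$. A policy with $J_i(x)<\beta_i/C_5$ for all $i$ would contradict this by Theorem 5.1. □

## 6 Conclusions

We have shown that convex polynomials satisfy martingale inequalities whose constants depend only on the degree. For problems with a robust first stage, unconstrained recourse and nonnegative jointly convex polynomial costs, these inequalities yield approximately weakly efficient policies under any disturbance law. For fixed degree and accuracy, the number of samples and static problems is polynomial in the horizon. For finite Markov chains, they also show that affine rules lose only a factor depending on the degree.

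The constants in our proofs are large, so the results concern complexity rather than practical computation. We do not know the best dependence of the exponent in Theorem 4.1 on $\varepsilon$. It also remains open which almost sure constraints on the later decisions can be admitted, and whether the factor $C_5$ in Theorem 5.2 can be reduced to $1+\varepsilon$ by a larger SDP of polynomial size.
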